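# Approachability, faster than fast

Claude

*Autonomous unpublished manuscript*

## Abstract

A set is called fast approachable when the expected distance from the average payoff to it can be made of order $1/n$. We ask which optimal rates lie beyond $1/n$, and we answer in terms of the shape of a polyhedral target. For points, intervals of the line and angles of the plane, any improvement on $1/n$ implies exponential convergence. For half-lines in dimension at least two, the threshold is $1/n^2$. Every other polyhedron without lines has no threshold: each $n^{-\alpha}$ with $\alpha>1$ rational is its optimal rate in some finite game. For a segment of the plane, every regular rate between $1/n$ and an inverse polynomial occurs, and so do stretched exponentials. There may also be no optimal rate at all.

## Introduction

Blackwell (1956) proved that an approachable convex set can be approached at the rate $n^{-1/2}$. Mannor and Perchet (2013) observed that the rate $1/n$ is sometimes available, called such sets *fast approachable*, and gave geometric sufficient conditions. Later work on rates has, to our knowledge, stayed between these two speeds. Shimkin (2016) obtained $\log n/n$ for mixed payoffs and smooth targets, Gupta and Ramdas (2022) studied fast and slow rates in calibration, and Dann et al. (2024) asked which reductions to regret minimization preserve rates.

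It is tempting to regard $1/n$ as the last nontrivial rate, since one bad stage moves the average by that much. Mannor and Perchet notice that slack around a target can produce exponential convergence. For minimal targets, however, their classification attaches a lower bound of order $1/n$ to every set that no single pure action secures. As a statement about large $n$, this bound fails (Example 1). So what lies between $1/n$ and exponential convergence?

The question concerns cumulative payoffs, as does the attainability problem of Bauso et al. (2015). Their characterization is in continuous time, and they show that it fails in discrete time. Our constructions borrow from another source, the robot games of Niskanen, Potapov and Reichert (2016). In their undecidability proof, one player simulates a counter machine, the opponent may challenge her moves, and a wrong challenge lets her empty the counters. We use this scheme, including its duplicated emptying states. To obtain rates we must also control the duration of the play, even though the player can always reach the target and is free to randomize or wait.

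**Contributions.** We sort all polyhedra into three classes, according to whether the polynomial rates stop at $n^{-1}$, stop at $n^{-2}$, or never stop. In each class we determine exactly which rational exponents above $1$ occur. We then show that a minimal, purely approachable segment of the plane can have essentially any rate beyond $1/n$.

## 1. Model and definitions

A player and Nature have finite action sets $\mathcal I$ and $\mathcal J$, with $J=|\mathcal J|$. The payoff $r:\mathcal I\times\mathcal J\to\mathbb R^d$ is extended bilinearly to mixed actions, and $R\ge1$ bounds its norm. At stage $n$ the two sides simultaneously choose $i_n$ and $j_n$, which are then observed. Their behavioral strategies are denoted by $\sigma$ and $\tau$ and do not depend on a horizon.

Let $S_n=\sum_{t\le n}r(i_t,j_t)$ and $\bar r_n=S_n/n$. Given a target $\mathcal C$ and a strategy $\sigma$, put
$$D_n=n\,d_{\mathcal C}(\bar r_n),\qquad \varepsilon_n=\sup_\tau\mathbb E_{\sigma,\tau}[D_n].$$
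When payoffs have two components we write $r=(x,z)$ and $S_n=(X_n,Z_n)$. We also write $a^\pm=\max(\pm a,0)$.

### Rates beyond $1/n$

**Definition 1** *A strategy* achieves *the rate $\rho_n$ if $\varepsilon_n/n=O(\rho_n)$, and* beats *it if $\varepsilon_n/n=o(\rho_n)$. A rate is* optimal *if it can be achieved but not beaten. The set $\mathcal C$ is* exponentially approachable *if $e^{-cn}$ can be achieved for some $c>0$.*

Following Mannor and Perchet, a convex set is a *purely approachable B-set* (PAB) if each half-space containing it also contains all the payoffs of some pure action. An approachable set is *minimal* if no proper closed subset is approachable.

**Example 1 (A minimal set entered in two stages.)** Let $\mathcal C=[0,1]\times\{0\}$, with the following payoffs.

| | left | right |
|---|---|---|
| idle | $(0,0)$ | $(2,0)$ |
| idle′ | $(-1,0)$ | $(1,0)$ |
| up | $(0,1)$ | $(1,1)$ |
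| down | $(0,-1)$ | $(1,-1)$ |

No row lies in $\mathcal C$. The set is PAB: for a containing half-plane $\{ax+bz\le c\}$, use idle if $a\le0$ and idle′ otherwise.

It is also minimal, because one column has $x\le0$ throughout and another has $x\ge1$. If Nature plays the first for $N$ stages and then the second forever, $X_n/n$ passes within $O(1/N)$ of every point of $(0,1)$ after stage $N$.

Nevertheless, the player can be in $\mathcal C$ from stage $2$ on. He plays up, then down, and then follows the *staying rule*: idle if $X_n\le n-1$, and idle′ otherwise. This rule preserves $\bar r_n\in\mathcal C$ whenever $n\ge2$, and also when $n=1$ and $X_1\in\{0,1\}$. ■

**Example 2 (The rate $n^{-2}$.)** Let $\mathcal C=[0,\infty)\times\{0\}$, with the following payoffs.

| | wait | H | T |
|---|---|---|---|
| H | $(0,0)$ | $(-1,0)$ | $(2,0)$ |
| T | $(0,0)$ | $(2,0)$ | $(-1,0)$ |
| up | $(1,1)$ | $(1,1)$ | $(1,1)$ |
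| down | $(1,-1)$ | $(1,-1)$ | $(1,-1)$ |

The player builds a reserve by leaving the target at rare random times. He plays down after each up. At any other stage $n$, he plays up with probability $\theta_n=\min(1,3/n)$, and otherwise H or T with equal probabilities. Since $\frac12(\frac32+\frac49)\le1$,
$$\mathbb E[X_n^-]\le\mathbb E\big[(2/3)^{X_n}\big]\le\prod_{t\le n}(1-\theta_t/3)=O(1/n).\tag{1}$$
Also $\mathbb E|Z_n|\le\theta_n$. So $n^{-2}$ is achieved, and Proposition 6 below shows that it is optimal. ■

### Some facts about polyhedra

Rates are unchanged when an invertible affine map is applied to both payoffs and target. Lines contained in the target can be projected out without changing distances. We therefore consider nonempty polyhedra without lines, and these have a vertex.

If an affine subspace $P$ meets a polyhedron $\mathcal C$, the error bound of Hoffman (1952) gives a constant $\kappa$ such that
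$$d_{\mathcal C}\le d_{\mathcal C\cap P}\le\kappa\,d_{\mathcal C}\quad\text{on }P.\tag{2}$$
Hence $\mathcal C$ and $\mathcal C\cap P$ have the same rates in a game with payoffs in $P$.

### Main results

**Definition 2** *The* speed limit *$\alpha(\mathcal C)$ of a nonempty polyhedron $\mathcal C\subset\mathbb R^d$ without lines is given by the following table. An angle is a translate of a two-dimensional cone.*

| | $\alpha(\mathcal C)=1$ | $\alpha(\mathcal C)=2$ | $\alpha(\mathcal C)=\infty$ |
|---|---|---|---|
| Shape | points; all sets if $d=1$; angles if $d=2$ | half-lines if $d\ge2$ | all others |

**Theorem 3** *Let $\mathcal C$ be a nonempty polyhedron without lines.*

*i. If $\alpha(\mathcal C)<\infty$, then $\mathcal C$ is exponentially approachable in every finite game in which $n^{-\alpha(\mathcal C)}$ can be beaten.*

*ii. For every rational $\alpha$ with $1<\alpha\le\alpha(\mathcal C)$, there is a finite game in which the optimal rate for $\mathcal C$ is $n^{-\alpha}$.*

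A rational $\alpha>1$ is thus an optimal exponent for $\mathcal C$ if and only if $\alpha\le\alpha(\mathcal C)$. For instance, the orthant of $\mathbb R^2$ admits none of these exponents, and the orthant of $\mathbb R^3$ admits them all. For a segment we can say more.

**Theorem 4** *Let $\mathcal C=[0,1]\times\{0\}\subset\mathbb R^2$. Each of the following occurs in some finite game in which $\mathcal C$ is minimal and PAB.*

*i. The optimal rate is $\rho_n$, for any given positive sequence such that $n\rho_n$ is nonincreasing and $\inf_n\rho_{2n}/\rho_n>0$.*

*ii. The rate $e^{-c\varphi(n)}$ can be achieved for small $c>0$ but not for large $c$, for any given nondecreasing $\varphi$ with $\varphi(n)\ge\log(n+1)$ and $\varphi(2n)\le2\varphi(n)$.*

*iii. Every rate $n^{-\alpha}$ can be achieved, but no strategy achieves them all. In particular, no rate is optimal.*

The first claim covers $n^{-\pi}$ and $1/(n\log\log(n+2))$, and it does not require $\rho$ to be computable. The second covers $\varphi(n)=\sqrt n$.

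## 2. Speed limits: Proof of the first claim of Theorem 3

Throughout this section $\sigma$ satisfies $\varepsilon_n\to0$. Since $d_{\mathcal C}(\bar r_n)$ is bounded, it is enough to find a strategy for which $\mathbb P(\bar r_n\notin\mathcal C)$ is exponentially small, uniformly in $\tau$.

### 2.1. Tight half-spaces

A half-space $\mathcal H=\{\langle q,\cdot\rangle\ge a\}$ containing $\mathcal C$ is *tight* if Nature has a mixed action $y$ with $\langle q,r(i,y)\rangle\le a$ for all $i$. Otherwise, by the minimax theorem, the player has a mixed action $p$ with $\langle q,r(p,j)\rangle>a$ for all $j$.

A pure action is *safe* for a set if all its payoffs lie in that set. If an action is safe for $\mathcal C$, there is nothing to prove.

**Lemma 5**

*i. If $\mathcal H$ is tight, then against any $\tau$, almost surely, $\sigma$ plays an action safe for $\mathcal H$ whenever $\langle q,S_n\rangle=na$. This includes $n=0$.*

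*ii. If $\mathcal C$ is a cone and $S_n\to0$ in probability against some $\tau$, then some action is safe for $\mathcal C$.*

**Proof.** i. Take $\|q\|=1$ and $M_t=\langle q,S_t\rangle-ta$. If Nature switches to $y$ after stage $n$, then $(M_t^-)_{t\ge n}$ is a submartingale. So $\mathbb E M_n^-\le\mathbb E M_t^-\le\varepsilon_t\to0$, and $M_n\ge0$ almost surely for all $n$ and $\tau$. An unsafe action played when $M_n=0$ would contradict this against a uniform choice of $j_{n+1}$.

ii. Otherwise there is $\delta>0$ such that each action has a payoff at distance at least $2\delta$ from $\mathcal C$. Let Nature follow $\tau$ for $n$ stages and then play uniformly. This gives $\varepsilon_{n+1}\ge(\delta/J)\,\mathbb P(\|S_n\|\le\delta)$, a contradiction. ■

### 2.2. Points and intervals

If $\mathcal C=\{0\}$, then $\|S_n\|=D_n$ and Lemma 5.ii applies.

Let $\mathcal C=[0,\infty)\subset\mathbb R$. If it is tight, Lemma 5.i gives a safe action. Otherwise some mixed action has positive drift, and Azuma's inequality concludes.

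Let $\mathcal C=[0,1]\subset\mathbb R$. If both endpoints are tight, the first action of $\sigma$ is safe for $\mathcal C$. By symmetry, suppose that the endpoint $1$ is not tight. For some $\delta\in(0,1/2]$ there is then $p^1$ with $r(p^1,\cdot)\le1-\delta$. There is also $p^0$ that either is a pure action safe for $[0,\infty)$ or satisfies $r(p^0,\cdot)\ge\delta$. At stage $t+1$, play $p^1$ if $S_t\ge t/2+R$ and $p^0$ otherwise.

If $S_n>n$, let $t<n$ be the last time with $S_t<t/2+R$. Stages $t+2,\dots,n$ use $p^1$, so the sum of their conditionally centered payoffs is at least
$$n-t/2-2R-(1-\delta)(n-t-1)\ge\delta n-2R.$$
The event $S_n<0$ is impossible when $p^0$ is safe. In the other case, take the last $t<n$ with $S_t\ge t/2$. The corresponding centered sum is then at most $-\delta n+2R$. Azuma's inequality and a union bound over $t$ conclude.

### 2.3. Angles

We may take $\mathcal C=\mathbb R_+^2$. Call a nonzero $q\ge0$ tight if $\{\langle q,\cdot\rangle\ge0\}$ is tight. Up to symmetry, there are four cases.

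*No direction is tight.* By compactness there is $\delta>0$ such that, for every $q\ge0$, some $p$ satisfies $\langle q,r(p,\cdot)\rangle\ge\delta(q_1+q_2)$. Play this $p$ for $q=(e^{-\eta X_n},e^{-\eta Z_n})$. For small $\eta>0$, each stage multiplies the expectation of $e^{-\eta X_n}+e^{-\eta Z_n}$ by at most $1-\eta\delta+\eta^2R^2<1$. This potential is at least $1$ outside $\mathcal C$.

*Some $q$ with $q_1,q_2>0$ is tight.* Let Nature always play the corresponding $y$. By Lemma 5.i and induction, $\langle q,S_n\rangle=0$ almost surely. On this line $\|S_n\|=O(D_n)$, so Lemma 5.ii applies.

*Both $(1,0)$ and $(0,1)$ are tight.* The first action of $\sigma$ is safe for $\mathcal C$.

*Only the direction $(1,0)$ is tight.* Let $\mathcal I_1$ be the set of actions safe for $\{x\ge0\}$, and let $\mathcal J_1=\{j:x(i,j)=0\ \forall i\in\mathcal I_1\}$. Both are nonempty, by Lemma 5.i and tightness.

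Suppose that some $y\in\Delta(\mathcal J_1)$ has $z(i,y)\le0$ for all $i\in\mathcal I_1$. Against $y$, Lemma 5.i shows that $X_n=0$ and that $\sigma$ only uses $\mathcal I_1$. Then $\mathbb EZ_n\le0$, so $\mathbb E|Z_n|\le2\varepsilon_n$, and Lemma 5.ii applies.

Otherwise some $p\in\Delta(\mathcal I_1)$, which we may take with full support, has $z(p,j)>0$ on $\mathcal J_1$. Since $x(p,j)>0$ off $\mathcal J_1$, there are $\Lambda,\delta>0$ with $\Lambda x(p,\cdot)+z(p,\cdot)\ge\delta$. No direction $(\lambda,1)$ is tight. After decreasing $\delta$, each $\lambda\in[0,\Lambda]$ therefore has some $p_\lambda$ with $\lambda x(p_\lambda,\cdot)+z(p_\lambda,\cdot)\ge\delta$.

Choose a smooth, concave, nondecreasing function $h$ that is eventually constant, with $h(0)=0$, $h'=\Lambda$ on $[0,R]$, and $|h''|\le\delta/R^2$. Play $p$ if $X_n\le R$, and $p_{h'(X_n)}$ otherwise. Then $X_n\ge0$ always. By Taylor's formula, $h(X_n)+Z_n$ has drift at least $\delta/2$, and its increments are bounded. Since $h$ is bounded above, Azuma's inequality makes $\mathbb P(Z_n<0)$ exponentially small. ■

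### 2.4. Half-lines

Let $\mathcal C=[0,\infty)\times\{0\}\subset\mathbb R\times\mathbb R^{d-1}$. Call an action $i$ *flat* if $z(i,\cdot)=0$. Either alternative below gives exponential approachability.

**Proposition 6** *If $n^{-2}$ can be beaten, then either some action is safe for $\mathcal C$, or some mixture $p$ of flat actions has $x(p,j)>0$ for all $j$.*

**Proof.** Suppose that $\varepsilon_n=o(1/n)$. Let $\delta\in(0,1]$ be a lower bound on all nonzero values of $|x(i,j)|$ and $\|z(i,j)\|$. We have $\|z(i_t,j_t)\|\le D_{t-1}+D_t$, and Nature can play uniformly at stage $t$ without changing the law of $i_t$. So, against every $\tau$,
$$\mathbb P(i_t\text{ is not flat})\le(J/\delta)(\varepsilon_{t-1}+\varepsilon_t)=o(1/t).$$
In particular, flat actions exist.

Assume that both alternatives fail. Then some $y$ has $x(i,y)\le0$ for every flat $i$. Moreover, each $i$ has a reply $j(i)$ giving $x\le-\delta$ or $\|z\|\ge\delta$.

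Let Nature play $y$ for $n$ stages. The last display gives $\mathbb EX_n^+\le\mathbb EX_n+\varepsilon_n\le o(\log n)$. Put $L=1+2\mathbb EX_n^+$, so that $\mathbb P(X_n\le L)\ge1/2$. Nature now plays uniformly for $k=\lceil(L+1)/\delta\rceil=o(\log n)$ stages.

With conditional probability $J^{-k}$ she plays $j(i_t)$ at all of these stages. If this happens and $X_n\le L$, then either one of them has $\|z\|\ge\delta$, or $X_{n+k}\le-1$. In both cases $\sum_{t=n}^{n+k}D_t\ge\delta$. Therefore
$$\tfrac{\delta}{2}J^{-k}\le\sum_{t=n}^{n+k}\varepsilon_t=o\Big(\frac{\log n}{n}\Big),$$
which is impossible since $J^{-k}=n^{-o(1)}$. ■

## 3. Games that run programs

In Example 1, the first move takes the player out of the target and the second brings him back. We now make him run a program in between. Certain steps of the program offer him a fair chance of release, and their frequency determines the rate.

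### 3.1. Programs

A *program* has rules $1,\dots,k$, some of which are *marked*. The *count vector* $c\in\mathbb N^{k+1}$ of a finite sequence of rules has $c_0=1$, and $c_e$ is the number of occurrences of rule $e$.

Each rule $e$ has a finite set $G_e$ of linear forms, its *guards*. It is *enabled* at $c$ if $\ell(c)\ge0$ for all $\ell\in G_e$. A sequence is *legal* if each term is enabled at the count vector of the preceding terms, and a *run* is an infinite legal sequence. We require that there be at most countably many runs, and that every finite legal sequence extend to a run. The program is *integral* if its guards have integer coefficients.

For a run $\pi$, let $m_\pi(t)$ be the number of marked rules among its first $t$ terms, and put
$$g_\pi(n)=\min_{0\le t\le n}(t+1)2^{-m_\pi(t)}\le1.$$

We shall describe programs as machines with finitely many control states and registers. A transition tests affine inequalities on the registers and adds constants to them. Taking the transitions as rules gives the form above. Indeed, each register is a linear form in $c$. So is the indicator of each control state, which equals its initial value plus entries minus exits.

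### 3.2. The game

Fix a program. If it is not integral, rescale its guards so that their coefficients $\ell_h$ lie in $[-1,1]$. Add to every $G_e$ two distinct copies $f,f'$ of the zero form, and let $\mathcal L=\bigcup_eG_e$. Put $\bar f=f'$, and $\bar\ell=f$ for $\ell\ne f$.

We first define a payoff $(x,v)$ in which $v$ is an integer vector. Its coordinates are *tokens*, indexed by $\mathcal L\cup\{\mathrm{on}\}$, and *counters*, indexed by $0,\dots,k+1$. The unit vectors are written $u_a$. The table gives $v$, for bits $\beta,\beta'$, forms $\ell,\lambda\in\mathcal L$ and counters $h$.

| | watch$(\beta')$ | audit$(\lambda)$ |
|---|---|---|
| idle, idle′, start | $0$ | $0$ |
| rule$(e,\beta)$ | $u_e$, plus $u_f-u_{\rm on}$ if $e$ is marked and $\beta\ne\beta'$ | $u_\lambda-u_{\rm on}$ if $\lambda\in G_e$; otherwise $u_f-u_{\rm on}$ |
| clear$(\ell,h)$ | $u_{\bar\ell}-u_\ell-u_h$ | $u_\lambda-u_\ell-u_h$ if $\lambda\in\{\ell,f,f'\}$; otherwise $u_{\bar\ell}-u_\ell-u_h$ |
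| quit$(\ell)$ | $-u_\ell$ | $-u_\ell$ |

In these columns $x=-1$ for idle′ and $x=0$ for the other actions, subject to one amendment. For $h\le k$, playing clear$(\ell,h)$ against audit$(\ell)$ makes a *deposit* of $\ell_h$. The deposit is added to counter $k+1$ if the program is integral, and to $x$ otherwise.

Nature has two more actions:

- *open* is the same as audit$(f)$, except that start gives $v=u_{\rm on}+u_0$;
- *right* has the same $v$ as audit$(f)$, with $x=2$ for idle and $x=1$ for all other actions.

Choose weights $\omega_a$ linearly independent over $\mathbb Q$, with $\omega_f,\omega_{f'}\in(1,2)$ and all others in $(3,4)$. The planar game $\Gamma$ has payoff $(x,z)$, where $z=\langle\omega,v\rangle$.

The *position* $(X,V)$ is the cumulative value of $(x,v)$. Note that $Z=0$ if and only if $V=0$. The table shows that, for $\lambda\in\{f,f'\}$, against audit$(\lambda)$,
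$$x\le0,\qquad v_a\le0\ \text{ for all }a\ne\lambda,\qquad z=0\ \text{ or }\ z\le-1.\tag{3}$$

A position is *lost* if $X<0$ or some $V_a<0$. Nature then *punishes* by playing audit$(\lambda)$ forever, with $\lambda\in\{f,f'\}$ chosen different from $a$ in the second case. This ensures
$$\liminf_n\,(|Z_n|+X_n^-)>0.\tag{4}$$
Indeed, by (3) a negative $X$ never increases. A negative $V_a$ stays negative, so $Z_n$ never vanishes, and $Z_n$ is either eventually constant or tends to $-\infty$.

### 3.3. What each side can guarantee

In the next two lemmas, play starts at time $0$ from the *opened position* $X=0$, $V=u_{\rm on}+u_0$.

**Lemma 7** *There is a constant $\kappa$ such that, for every run $\pi$, the player can bring $V$ to $0$ at a time $T\le\infty$ satisfying, against every $\tau$,*
$$\mathbb P(T>n)\le2^{-m_\pi(\lfloor n/\kappa\rfloor)}.$$
*Up to time $T$ he uses only rule, clear and quit, each stage has $x\le1$, and $X\ge0$.*

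**Proof.** While he holds the token on, he plays the rules of $\pi$ in order, with fair bits. He keeps this token through a marked rule with conditional probability at most $1/2$.

Suppose that he loses it at stage $t$. Then $V=u_\ell+c$, where the entries of $c$ sum to at most $t+1$. Also $\ell(c)\ge0$, since $\ell$ is either a zero form or a guard of a rule enabled at $c$.

He now clears the counters one unit at a time, always naming the token he currently holds. He takes first the counters $h\le k$ with $\ell_h>0$, then the other $h\le k$, and finally counter $k+1$. Then he quits.

If the token ever changes, it remains in $\{f,f'\}$ and all later deposits are zero. The cumulative deposit is therefore always a partial sum of a sequence whose positive terms come first and whose total is $\ell(c)\ge0$. So it is nonnegative and $O(t)$. Hence $T\le\kappa t$, with $\kappa$ depending only on the program, and the bound follows. ■

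**Lemma 8** *Nature has a strategy, never using right, such that for every $\sigma$ there is a run $\pi$ with*
$$\liminf_n\ \mathbb E\big[|Z_n|+X_n^-\big]/g_\pi(n)>0.$$

**Proof.** Let $\tau_0$ play watch with fair bits until the position is lost, and then punish. Let $\tau_{n,\ell}$ be the same, with audit$(\ell)$ replacing watch from stage $n$ on. Nature draws one of these countably many strategies, each with positive probability.

Since $g_\pi\le1$, we may assume that $\liminf_n\mathbb E[|Z_n|+X_n^-]=0$. By Fatou's lemma, the event (4) then has probability zero under each of the strategies.

FIRST PART. Call a history *regular* if the rules played form a legal sequence, with count vector $c$, and the position is $X=0$, $V=u_{\rm on}+c$. Consider a regular history of length $n-1$ that has positive probability against $\tau_0$. We claim that $\sigma$ then plays only idle, start, or an enabled rule.

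Against watch, the actions idle′, clear and quit lead to a lost position, so they are excluded. Suppose that $\sigma$ may play a rule having a guard with $\ell(c)<0$. Against $\tau_{n,\ell}$, the position $X=0$, $V=u_\ell+c$ is then reached with positive probability.

From there, any rule, and any clear or quit naming a token other than $\ell$, makes a token negative. No other action increases the quantity
$$X+V_{k+1}+\ell(V_0,\dots,V_k),$$
which is initially negative. As long as the position is not lost, its first two terms are nonnegative, so its third term is negative. Then $V\ge0$ and $V\neq0$, whence $Z\ge1$. Thus (4) holds whether or not the position is eventually lost. This contradiction proves the claim.

SECOND PART. Let $\mathbb P$ be the law of play against $\tau_0$. Let $\widetilde{\mathbb P}$ be the auxiliary law in which Nature's bit is set equal to the player's whenever he plays a marked rule. By the claim and induction, every history with positive $\widetilde{\mathbb P}$-probability is regular. Its $\mathbb P$-probability is $2^{-m}$ times its $\widetilde{\mathbb P}$-probability, where $m$ is the number of marked rules in it.

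Under $\widetilde{\mathbb P}$, the rules played almost surely form a run or a finite initial part of one. There are at most countably many runs, so this holds for one fixed run $\pi$ with some probability $\delta>0$. A regular history with $t$ rules has $Z\ge t+1$. Summing over the histories of length $n$ that follow $\pi$ gives $\mathbb E_{\sigma,\tau_0}|Z_n|\ge\delta\,g_\pi(n)$. ■

We now start from the origin. Consider a polyhedron $\mathcal C\subset\mathbb R^2$ such that, for some $\gamma\ge0$,
$$[0,1]\times\{0\}\subset\mathcal C\subset\{x-\gamma z\le1\},\qquad\mathcal C\cap\{x\le0\}=\{0\}.\tag{5}$$

**Proposition 9** *Assume (5), and that either the program is integral or $\mathcal C=[0,1]\times\{0\}$. In the game $\Gamma$:*

*i. For every run $\pi$, the rate $2^{-m_\pi(\lfloor(n-1)/\kappa\rfloor)}$ can be achieved.*

*ii. Nature has a strategy such that, for every $\sigma$, some run $\pi$ satisfies $\liminf_n\mathbb E[D_n]/g_\pi(n)>0$.*

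**Proof.** i. Play start. If Nature plays open, follow Lemma 7. Once $V=0$, use the staying rule of Example 1. At all times $0\le X_n\le n$, so $d_{\mathcal C}(\bar r_n)\le|Z_n|/n\le R\,\mathbb 1\{V_n\ne0\}$.

ii. With probability $1/2$, Nature plays right forever. Otherwise she plays open, and then punishes if the position is lost and follows Lemma 8 if it is opened.

If the first action is idle, right forever gives $X_n-\gamma Z_n\ge n+1$, so $D_n$ is bounded away from zero. Against open, start gives the opened position, and every action other than idle and start gives a lost one.

It remains to check that $|Z_n|+X_n^-=O(D_n)$ when right is not played. This is clear for the segment. For an integral program we have $X_n\le0$. The closed cone generated by $\mathcal C$ contains $n\mathcal C$ and meets $\{x\le0\}$ only at $0$, so $\|S_n\|=O(D_n)$. ■

## 4. Prescribed rates: Proofs of the remaining claims

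### 4.1. Proof of Theorem 4

In every game $\Gamma$ the segment is PAB and minimal, by the arguments of Example 1 with audit$(f)$ in place of left. It remains to write suitable programs. They share two components.

*A clock.* Registers $(s,a)$ start at $(1,2)$, and each step adds $1$ to $s$. The register $a$ rests until $a=s$, then grows by $3$ per step until $a=2s$, and this cycle repeats. One cycle leads from $(N,2N)$ through $(2N,2N)$ to $(4N,8N)$. The machine thus recognizes the times at which $s$ is a power of $4$. After $t$ steps, $s=t+1$.

*A source of bits.* Let $(b_k)_{k\ge1}$ be any sequence of bits. Choose an irrational $\xi\in(0,1)$ whose $2k$-th binary digit is $b_k$ for every $k$, which is possible because the odd digits are free. The machine maintains $w=\lfloor\xi s\rfloor$ by testing the sign of $\xi(s+1)-w-1$, which is never zero. It stores the parity of $w$ in its control state, and this parity is $b_k$ when $s=4^k$. If $(b_k)$ is eventually periodic, the control states can generate it directly, and the program is integral.

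*First claim.* Let $\lambda_k=-\log_2\rho_{4^k}$. Its increments lie in $[0,B]$ for some integer $B\ge1$. Put $b_k=\lfloor\lambda_k/B\rfloor-\lfloor\lambda_{k-1}/B\rfloor$ when $4^k\ge B$, and $b_k=0$ otherwise. On reading $b_k=1$, the machine marks its next $B$ steps.

There is a single run, and $m(t)=\lambda_k+O(1)$ for $4^k\le t+1<4^{k+1}$. Hence
$$2^{-m(t)}\asymp\rho_{t+1},\qquad g(n)\asymp n\rho_n.\tag{6}$$
Dividing $n$ by a constant changes $\rho_n$ by a bounded factor, so Proposition 9 shows that $\rho_n$ is optimal. If $\rho_n=n^{-\alpha}$ with $\alpha$ rational, then $\lambda_k=2\alpha k$, the bits are eventually periodic, and the program is integral.

*Second claim.* Let $\lambda_k=\log_4\varphi(4^k)$ and $b_k=\lfloor\lambda_k\rfloor-\lfloor\lambda_{k-1}\rfloor\in\{0,1\}$. Add a second clock that advances only at marked steps, so that its time is $s'=m(t)+1$. On reading $b_k=1$, the machine marks every step until $s'$ has been multiplied by $4$. This ends before the next bit is read, since $s'\le4^{k-1}$ when it begins.

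Thus $m(t)+1\asymp\varphi(t+1)$. Proposition 9.i gives the upper bound. The lower bound follows from Proposition 9.ii, because $g(n)\ge2^{-m(n)}$ and $\log n\le\varphi(n)$.

*Third claim.* The machine first increments a register $B$, initially $1$, as often as it likes, and possibly forever. It then starts the clock. Whenever $s=4^k\ge B$, it marks the next $B$ steps. It counts them by moving a register alternately from $0$ to $B$ and from $B$ to $0$.

The run that never starts the clock has $g=1$. The run with value $B$ has $m(t)=B\log_4(t+1)+O_B(1)$, so $n^{-B/2}$ is achieved for every $B$. By Proposition 9.ii, each strategy has $\liminf_n n^{B/2}\varepsilon_n>0$ for some $B$. ■

The irrational weights serve only to fit $V$ on a line. For an integral program, one can keep the integer payoffs $(x,v)$ and the target $[0,1]\times\{0\}$ in a higher dimension. The upper bounds are unchanged, and the lower bounds persist since $|Z|\le\|\omega\|\,\|V\|$. So all rational exponents above $1$, and the absence of an optimal rate, also occur with integer payoffs.

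### 4.2. Proof of the second claim of Theorem 3 when $\alpha(\mathcal C)=\infty$

If $\mathcal C$ has a single vertex, it is a translate of a cone of dimension at least $2$, and $d\ge3$. Some hyperplane section is then a polytope with at least two vertices. By (2), we may therefore assume that $d\ge2$ and that $\mathcal C$ has two vertices, one of which is $0$.

Take a supporting hyperplane that meets $\mathcal C$ only at $0$. Let $P$ be the plane spanned by a line through $0$ in this hyperplane and by the second vertex. Use that line as the $z$-axis and that vertex as $(1,0)$.

The point $(1,0)$ is the unique maximizer on $\mathcal C\cap P$ of some linear form. This form is positive at $(1,0)$, so it can be written $x-\gamma z$. Reversing the $z$-axis if necessary gives $\gamma\ge0$. Thus $\mathcal C\cap P$ satisfies (5). Proposition 9, applied to the integral program for $n^{-\alpha}$, and (2) conclude. ■

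### 4.3. Proof of the second claim of Theorem 3 for half-lines

By (2) we may take $d=2$. Example 2 settles $\alpha=2$, so let $1<\alpha<2$.

Consider the integral program that loads a number $B$ as above, marks $B$ steps, and then runs the program for $n^{-\alpha}$. By (6), every run has $g_\pi(n)\ge c_\pi n^{1-\alpha}$ for some $c_\pi>0$. Moreover, uniformly in $B$, the run with value $B$ satisfies
$$2^{-m(t)}=O(2^{-B}t^{-\alpha})\quad\text{for }t\ge4B+4.\tag{7}$$

We combine its game $\Gamma$ with Example 2. Nature chooses an action in each of the two games. The player has H and T, paid as in Example 2. He also has the actions start, rule, clear and quit, paid $(1,z)$ with $z$ as in $\Gamma$.

*Lower bound.* Nature plays (open, wait) as long as the player uses H or T. Suppose that this lasts forever with positive probability. Replacing wait by a fair choice of H or T at stage $n$ then shows that $\varepsilon_n$ is bounded away from zero.

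Otherwise, some history of positive probability ends in an opened or a lost position of $\Gamma$. Regard H and T as idle, so that the first coordinate of $\Gamma$ stays at $0$. Lemma 8, or (4), gives $\liminf_n n^{\alpha-1}\mathbb E|Z_n|>0$.

*Upper bound.* Use the strategy of Example 2, replacing the pair up, down by a *session*. A session begun at stage $s$ consists of start, followed, if Nature played open, by the strategy of Lemma 7 for the run with $B=\lceil\log_2(2s)\rceil$. Every stage of a session has $x=1$, so (1) still holds.

Outside sessions $Z=0$. A session begun at stage $s$ contributes at most $\theta_sRu\,\mathbb P(T>u-1)$ to $\mathbb E|Z_n|$, where $u=n-s+1$. By Lemma 7 and (7), this probability is $O(u^{-\alpha}/s)$ once $u$ exceeds a constant times $\log n$. Therefore
$$\mathbb E|Z_n|=O\Big(\frac{\log^2n}{n}+\sum_{s\le n}s^{-2}(n-s+1)^{1-\alpha}\Big)=O(n^{1-\alpha}),$$
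where the sum is estimated by splitting it at $s=n/2$. So $n^{-\alpha}$ is achieved. ■

## 5. Conclusion

The shape of a polyhedral target determines where its polynomial rates stop: at $1/n$, at $1/n^2$, or nowhere. Minimality and pure approachability do not restore a limit, even for a segment of the plane.

Two questions remain open. Our planar games $\Gamma$ have irrational payoffs, and we do not know the smallest dimension in which integer payoffs produce unbounded exponents. We also do not know whether a polygon with nonempty interior in the plane admits every rate of Theorem 4.i, beyond the rational powers obtained here.
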